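# Budget and discount thresholds of optimistic planning for switched systems with independent random gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** OPmin is an optimistic planning algorithm that chooses the mode of a switched discrete-time system by expanding a tree of future states. Its stability guarantees are worst-case, and ask for a budget exponential in the ratio of the optimal cost to the stage cost. We determine what it needs on a random system: a scalar plant with quadratic cost whose log-gains are i.i.d. over switching histories, have a bounded density and exponential moments, and are unbounded below. Let $\varepsilon$ be the best decay rate that switching can achieve. As $\varepsilon\to0$, the budget has a threshold $B_*=\exp(K/\sqrt\varepsilon)$, with $K$ explicit, which is only a power of the typical cost ratio. For any fixed $\delta>0$, undiscounted OPmin with budget at least $B_*^{1+\delta}$ almost surely drives the state to zero. An argument of Pemantle shows that no forward-search planner does so with budget at most $B_*^{1-\delta}$. Above the threshold, the decay rate has order $\varepsilon^{3/2}$ rather than $\varepsilon$. Hence, among discount factors $\gamma$ near $1$, stability is lost when $1-\gamma$ reaches order $\varepsilon^{3/2}$. For fixed $\varepsilon$ and $\gamma=1$, with high probability, the horizon is linear in the budget and the running-cost error is doubly exponentially small in it.

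## I. Introduction

Optimistic planning [9] controls a system with finitely many inputs by growing a tree of predicted states, always at the most promising leaf. Granzotto, Postoyan, Buşoniu, Nešić and Daafouz [6], [7] adapted it to switched systems with unbounded and possibly undiscounted costs, under the name OPmin. The version in [6] has two parameters, the budget $B$ of expansions per time step and the discount factor $\gamma$. Suppose that there are $M$ modes, that the stage cost is a measure $\sigma$ of the state, and that the optimal cost is everywhere at most $\bar a\sigma$. Then [6, Corollary 2] certifies exponential stability when $B$ is about $M^{2\bar a\ln\bar a}$ and $1-\gamma$ is a fraction of $1/\bar a$.

This certificate is far from what is observed. In the example of [6] it asks for $(3^{73}-1)/2$ expansions, while $3000$ work well. A similar gap is reported in [8], and the sharper horizon estimates of predictive control [11] still have order $\bar a\ln\bar a$. It is therefore natural to ask which budgets and discount factors OPmin needs on a typical system, and whether another planner could do with a smaller budget.

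We answer this question for a scalar plant with quadratic cost whose gain is drawn independently for each switching history, under the Standing Assumption of Section IV-A. Let $\varepsilon>0$ be the best achievable decay rate. For small $\varepsilon$, the ratio of the optimal cost to $\sigma$ is typically of order $e^h$, where $h$ is an explicit multiple of $\varepsilon^{-1/2}$. We prove three things about OPmin.

1. **Budget.** As $\varepsilon\to0$, the budget needed for almost sure stability with $\gamma=1$ is $e^{(\theta+o(1))h}$, where $\theta$ is a constant of the model. It is thus polynomial in the typical cost ratio. No forward-search planner has a smaller exponent.
2. **Discount.** For small $\varepsilon$ and budgets above this threshold, the undiscounted closed loop decays at a rate of order $\varepsilon^{3/2}$. Among discount factors near $1$, the critical value of $1-\gamma$ has the same order, namely $h^{-3}$.
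3. **Performance.** For fixed $\varepsilon$ and $\gamma=1$, with probability exponentially close to one, the horizon is linear in $B$ and the running cost is within $\exp(-e^{cB})$ of the optimum.

Search in random trees has been studied with other aims. Karp and Pearl [10] analyze additive Bernoulli costs, and Aldous [1] analyzes greedy search in a branching random walk. Pemantle [12] bounds the cost of finding a path of nearly optimal slope, from above for bounded increments and from below for Bernoulli ones. His bounds involve a survival probability, whose asymptotics were found by Gantert, Hu and Shi [5]. The value of our threshold comes from these two works, and our lower bound on the budget is an adaptation of Pemantle's argument.

The search that attains Pemantle's upper bound is tuned to the slope, may backtrack, and does not minimize an accumulated cost. OPmin knows nothing about the law of the gains, discards its tree at every step, and cannot revoke an input. We show that it reaches the threshold nonetheless, and that just above it the inputs are exactly optimal with high probability. We know of no earlier counterpart of this result or of the $\varepsilon^{3/2}$ law. Our proofs use sinusoidal test functions, an idea of Brunet and Derrida [4] that was developed rigorously for killed branching random walks in [2]. Theorem 1(i) is an analogue, for accumulated costs, of a survival result for branching Brownian motion [3].

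Section II describes the model and Section III recalls OPmin. The results are in Section IV, followed by an example in Section V and conclusions in Section VI. The longer proofs are in the appendix.

**Notation.** Let $\mathcal U=\{1,\dots,M\}$ with $M\ge2$. Finite words over $\mathcal U$ are the nodes of a tree with root $\varnothing$. The node $v$ has depth $|v|$ and children $vu$, $u\in\mathcal U$. A *ray* is an infinite path from the root. The *height* of a finite tree is its largest depth. We write $y^+=\max\{y,0\}$, and $\|\cdot\|_p$ for the $L^p$ norm. The letters $c,C$ denote positive constants that may change between occurrences. Unless stated otherwise, they depend only on $M$ and on the law of the variable $\zeta$ below.

## II. Problem statement

The state is $x=(r,v)$, where $r\in\mathbb R$ and $v$ is the word of modes applied so far. Consider
$$x_{k+1}=f_{u_k}(x_k),\qquad f_u(r,v)=\big(e^{\xi_{vu}/2}\,r,\ vu\big),\qquad \xi_v=\zeta_v-\varepsilon, \tag{1}$$
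with $x_0=(1,\varnothing)$. Here $\varepsilon>0$, and the $\zeta_v$ are independent copies of a random variable $\zeta$. They are drawn once, after which the system is deterministic. Since words can be coded by integers, (1) is a switched system of the kind considered in [6].

The stage cost is $\sigma(x)=r^2$, and the cost to be minimized is $\sum_{k\ge0}\gamma^k\sigma(x_k)$ with $\gamma\in(0,1]$. For $\gamma=1$, we denote the optimal cost from $x_0$ by $V_\infty$, and the minimum of $\sum_{k=0}^d\sigma(x_k)$ by $V_d$.

We identify the reachable states with the nodes. Let $Z_v$ be the sum of the variables $\zeta$ along the path to $v$, and let $S_v=Z_v-\varepsilon|v|$. The stage cost at $v$ is $\sigma_v=e^{S_v}$.

*Expanding* a node reveals the gains of its children. At each time, a *planner with budget $B$* expands the current state and at most $B$ further nodes, each a child of a node expanded earlier. It then applies an input. It may know the law of $\zeta$, use independent randomness, and remember everything it has seen.

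For a closed-loop solution, define
$$\underline\Lambda=\liminf_{k\to\infty}\frac{\ln\sigma(x_k)}k,\qquad \overline\Lambda=\limsup_{k\to\infty}\frac{\ln\sigma(x_k)}k,\qquad V^{\rm run}=\sum_{k\ge0}\sigma(x_k).$$
In this paper, stability means that $\overline\Lambda<0$ almost surely (a.s.) for the solution from $x_0$.

## III. OPmin

### A. Algorithm

We recall [6, Algorithm 1], at the state $x_0$ and with $B\ge1$. The cost of a node $v$ is
$$J(v)=\sum_{w\text{ strict ancestor of }v}\gamma^{|w|}\sigma_w .$$
At each iteration $0,\dots,B$, OPmin expands a leaf of least cost. We break ties lexicographically. If $d(x_0)+1$ is the largest depth of an expanded node, OPmin selects the first node expanded at that depth and applies the first letter of its word. This word is optimal for the horizon $d(x_0)$ [6, Proposition 1].

The procedure restarts at the next state. By scaling, the input applied at $v$ depends only on $\omega_v=(\zeta_{vw})_{w\ne\varnothing}$. We write $\omega=\omega_\varnothing$.

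### B. Sublevel trees

Let $\gamma=1$. Let $R_v$ be the optimal cost from $v$ divided by $\sigma_v$, and put $R=R_\varnothing=V_\infty$. Then $R_v$ is a function of $\omega_v$, and
$$R=\min_{u\in\mathcal U}Q_u,\qquad Q_u=1+e^{\xi_u}R_u. \tag{2}$$

Let $b_n$ be the cost of the node expanded at iteration $n$. Costs increase along paths, so $b_n$ is nondecreasing, and each node not expanded before iteration $n$ costs at least $b_n$. A path from the root to depth $n$ contains such a node. Hence $b_n\le V_{n-1}\le R$ for $n\ge1$.

For $t\ge0$, the *sublevel tree* is $\mathcal T_t=\{v:J(v)\le t\}$. By König's lemma, it is finite exactly when $t<R$. Therefore
$$b_n\le t<R\quad\Longrightarrow\quad n<|\mathcal T_t|<\infty. \tag{3}$$
We analyze OPmin by showing that a sublevel tree is unlikely to be both large and finite.

## IV. Main results

### A. Assumptions

**Standing Assumption.** The variable $\zeta$ has a bounded density and is unbounded below. There is $\theta>0$ such that $\mathbb Ee^{\lambda\zeta}<\infty$ for $\lambda$ in an open interval containing $[-\theta,0]$, and
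$$M\,\mathbb Ee^{-\theta\zeta}=1,\qquad \mathbb E\big[\zeta e^{-\theta\zeta}\big]=0. \tag{4}$$

Condition (4) is the usual centering of a branching random walk, and fixes the origin of $\varepsilon$. Define
$$s^2=M\,\mathbb E\big[\zeta^2e^{-\theta\zeta}\big],\qquad h=\frac{\pi s}{\sqrt{2\theta\varepsilon}},\qquad B_*=e^{\theta h}.$$

We use the following published result. Let $\rho(\alpha)$ be the probability that some ray satisfies $Z_v\le\alpha|v|$ at all its nodes. By [5, Theorem 1.2], applied to $-Z$,
$$\ln\rho(\alpha)\sim-\pi s\sqrt{\theta/(2\alpha)}\qquad\text{as }\alpha\downarrow0. \tag{5}$$
In particular, $\rho(\alpha)>0$ for all $\alpha>0$. Moreover, $\min_{|v|=n}Z_v/n\to0$ a.s. [5, (1.7)]. So $\varepsilon$ is a.s. the supremum of the decay rates of $\sigma$ achievable by switching.

### B. The optimal solution

The first theorem describes the solution that OPmin approximates. It is a.s. unique by Lemma 1, and we denote it by $(x_n^*)$.

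**Theorem 1.** Let $\gamma=1$. There exist $c,C,\varepsilon_0>0$ such that the following hold for $\varepsilon\in(0,\varepsilon_0)$.

(i) For all $z\ge0$, $\mathbb P(|\ln V_\infty-h|\ge z)\le Ce^{-cz}$.

(ii) For each $n\ge h^5$, with probability at least $1-C\exp(-c\varepsilon^{3/2}n)$,
$$-C\varepsilon^{3/2}n\le\ln\sigma(x_n^*)\le-c\varepsilon^{3/2}n. \qquad\square$$

Item (i) identifies $e^h$ as the typical counterpart of the constant $\bar a$. Item (ii) shows that the optimal solution uses a vanishing fraction of the available decay rate. Informally, the cost is dominated by the largest values of $\sigma$, so the optimal solution gives up speed in order to keep them low.

### C. Near-optimality guarantees

**Theorem 2.** Let $\gamma=1$ and $\varepsilon>0$. There exist $c,B_0>0$, depending also on $\varepsilon$, such that OPmin with any budget $B\ge B_0$ satisfies $\overline\Lambda\le-c$ a.s. Moreover, with probability at least $1-e^{-cB}$,
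$$d(x_0)\ge cB,\qquad V_\infty-V_{d(x_0)}\le e^{-cB},\qquad V^{\rm run}-V_\infty\le\exp(-e^{cB}). \qquad\square$$

The horizon never exceeds $B-1$, so its order is the best possible. In comparison, the worst-case analysis of [6] gives a horizon logarithmic in $B$, and errors that are negative powers of $B$. The running cost converges so fast because, with high probability, exponentially many consecutive inputs are exactly optimal.

### D. Stability

The next theorem locates the budget at which stability sets in.

**Theorem 3.** There exist $c,C>0$ with the following property. For each $\delta\in(0,1)$ there is $\varepsilon_0>0$ such that, for $\varepsilon\in(0,\varepsilon_0)$:

(i) Every planner with budget $B\le B_*^{1-\delta}$ satisfies $\underline\Lambda\ge\delta\varepsilon$ a.s.

(ii) OPmin with $\gamma=1$ and any budget $B\ge B_*^{1+\delta}$ satisfies
$$-C\varepsilon^{3/2}\le\underline\Lambda\le\overline\Lambda\le-c\varepsilon^{3/2}\quad\text{a.s.}$$
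Moreover, $V^{\rm run}-V_\infty\le\exp(-\exp(B^{\delta/20}))$ with probability at least $1-\exp(-B^{\delta/20})$. $\square$

On the logarithmic scale of the budget, the transition is thus abrupt. Below it, every planner has infinite running cost. Above it, OPmin is optimal up to a doubly exponentially small error.

The two-sided rate in item (ii) also determines how much discounting is tolerated.

**Corollary 1.** There exist $c',C'>0$ with the following property. For each $\delta\in(0,1)$ there is $\varepsilon_1>0$ such that, if $\varepsilon<\varepsilon_1$, $\eta:=\ln(1/\gamma)<\varepsilon_1$ and $B\ge B_*^{1+\delta}$, then OPmin satisfies a.s.

(i) $\overline\Lambda\le-c'\varepsilon^{3/2}$ if $\eta\le c'\varepsilon^{3/2}$;

(ii) $\underline\Lambda\ge\eta/2$ if $\eta\ge C'\varepsilon^{3/2}$. $\square$

*Proof.* We have $\gamma^{|v|}\sigma_v=\exp(Z_v-(\varepsilon+\eta)|v|)$. So OPmin generates the same inputs as undiscounted OPmin does on (1) with $\varepsilon$ replaced by $\varepsilon+\eta$. Since $B_*$ decreases with $\varepsilon$, Theorem 3(ii) applies to that system when $2\varepsilon_1\le\varepsilon_0$. For the original system it gives
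$$\eta-C(\varepsilon+\eta)^{3/2}\le\underline\Lambda\le\overline\Lambda\le\eta-c(\varepsilon+\eta)^{3/2}.$$
Item (i) follows with $c'=c/2$. For item (ii), use $(\varepsilon+\eta)^{3/2}\le2\varepsilon^{3/2}+2\eta^{3/2}$, take $C'=8C$, and require $8C\sqrt{\varepsilon_1}\le1$. ∎

In case (ii) the system is stabilizable, but no increase of the budget restores stability.

## V. Example

Take $M=3$, and let $\zeta$ be Gaussian with mean and variance $2\ln3$. The Standing Assumption holds with $\theta=1$ and $s^2=2\ln 3$, so $h=\pi\sqrt{(\ln3)/\varepsilon}$. Any switching sequence fixed in advance makes $\ln\sigma$ grow at rate $2\ln3-\varepsilon$.

For small $\varepsilon$, the optimal cost is typically of order $e^h$. OPmin stabilizes the system with budget $e^{(1+\delta)h}$, and tolerates $1-\gamma$ up to order $h^{-3}$. Substituting $\bar a=e^h$ in the certificate of [6] would ask for a budget of about $3^{2he^h}$ and for $1-\gamma<e^{-h}$. This last comparison is only formal, because the ratios $R_v$ are unbounded here and the uniform assumption of [6] fails.

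## VI. Conclusion

For system (1) near the limit of stabilizability, OPmin needs a budget polynomial in the typical cost ratio, with the best exponent available to forward search. The discounting it tolerates is of the order of the inverse cube of the logarithm of that ratio. The proofs rely on independence across switching histories, and do not cover plants given by finitely many fixed matrices. The behavior within the window $B=B_*^{1+o(1)}$ and the constant in the $\varepsilon^{3/2}$ law remain open.

## Appendix

Throughout, $\gamma=1$ and $\xi=\zeta-\varepsilon$.

### A. Preliminary estimates

Let $\bar Z_j=\max_{|v|\le j}|Z_v|$ for $j\ge1$. Chernoff's bound and a union bound give $\mathbb P(\bar Z_j>z)\le e^{Cj-cz}$. So there is $C_0\ge1$ with
$$\mathbb P(\bar Z_j>C_0j)\le e^{-3j},\qquad\|\bar Z_j\|_4\le C_0j. \tag{6}$$

**Lemma 1.** For every $\varepsilon>0$, $R$ is a.s. finite and the optimal ray is a.s. unique. If $h_0$ is a median of $\ln R$, then
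$$\mathbb P(|\ln R-h_0|\ge z)\le Ce^{-\nu z},$$
where $C$ and $\nu\in(0,\min\{1,\theta\}]$ do not depend on $\varepsilon$.

*Proof.* Let $\Phi(y)=\mathbb P(\ln R\le y)$ and $y\ge0$. If $\bar Z_j\le C_0j$ and $R_v\le e^y$ for some $v$ of depth $j$, then $R\le(j+e^y)e^{C_0j}$. The variables $R_v$ at depth $j$ are independent, so
$$1-\Phi(y+2C_0j)\le e^{-3j}+\exp(-M^j\Phi(y)). \tag{7}$$
Since $\rho(\varepsilon/2)>0$, we have $\Phi(y)>0$ for some $y$, and (7) gives $R<\infty$ a.s. The $Q_u$ in (2) are independent and have no atoms. This gives uniqueness, and $\Phi(h_0)=1/2$.

Taking $y=h_0$ in (7) bounds the upper tail. If $\Phi(y)\ge M^{-j}$, the right side of (7) is below $1/2$, so $y+2C_0j>h_0$. Hence $\Phi(h_0-2C_0j)<M^{-j}$, which bounds the lower tail. ∎

Let $X$ have law $Me^{-\theta y}\,\mathbb P(\zeta\in dy)$. It is centered, has variance $s^2$, and has exponential moments near zero. Put $X'=X-\varepsilon$. If $g(y)=e^{-\theta y}G(y)$, then
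$$\hat g(y):=M\,\mathbb Eg(y+\xi)=e^{\theta\varepsilon-\theta y}\,\mathbb EG(y+X'). \tag{8}$$

Fix $\nu_0\in(0,\nu/4]$ with $\mathbb Ee^{2\nu_0|X|}<\infty$, and let $\chi(y)=\ln(1+e^{-\nu_0y})$. For $W\in[h/2,3h]$, define
$$\beta=\pi/W,\qquad\vartheta=1-\beta^2s^2/2=1-\theta\varepsilon h^2/W^2,\qquad w(y)=e^{-\nu_0y}+e^{-\nu_0(W-y)},$$
$$H_\pm(y)=\beta^{-1}\sin\beta y\pm\big(C_1+\chi(y)+\chi(W-y)\big).$$
The functions $H_\pm$ are $2$-Lipschitz and symmetric about $W/2$.

**Lemma 2.** The constant $C_1$ can be chosen so that, with $A_1=3(C_1+2)$, for small $\varepsilon$ and all $y\in[-A_1,W+A_1]$,
$$\pm\big(\mathbb EH_\pm(y+X')-\vartheta H_\pm(y)\big)\ge\beta^2+c\,w(y). \tag{9}$$

*Proof.* Since $\varepsilon=O(\beta^2)$, we have $\mathbb Ee^{i\beta X'}=\vartheta+O(\beta^3)$. The sine term therefore contributes at most $C\beta^2$ in absolute value. The constant term contributes $C_1s^2\beta^2/2$, which exceeds $(C+1)\beta^2$ for large $C_1$.

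The function $\chi$ is convex, with $|\chi'(y)|\le e^{-\nu_0y}$, and $\chi''(y)\ge ce^{-\nu_0y}$ for $y\ge-A_1-1$. So, for $y\ge-A_1$ and all real $z$,
$$\chi(y+z)\ge\chi(y)+\chi'(y)z+ce^{-\nu_0y}\min\{z^2,1\}.$$
Taking $z=\pm X'$ gives $\mathbb E\chi(y\pm X')-\vartheta\chi(y)\ge(c-\varepsilon)e^{-\nu_0y}$. Apply this at $y$ and at $W-y$. ∎

**Lemma 3.** There is a constant $A$ with the following property. For small $\varepsilon$ and any interval $I$ of length $|I|\in[h/2,2h]$, there is $g:\mathbb R\to(0,\infty)$ such that

(a) $g(0)=1$, and $\ln g(y)+\theta y$ is $(\theta/2)$-Lipschitz;

(b) $cg\le\hat g\le\frac54g$ on $\mathbb R$;

(c) $\hat g\le e^{\mu}g$ on $I$, where $\mu=\theta\varepsilon\big(1-h^2/(|I|+A)^2\big)$.

*Proof.* Let $W=|I|+A$. By translation and scaling, we may assume $I=[A/2,W-A/2]$ and ignore the normalization $g(0)=1$. Let $G=\max\{H_-,b\}$ on $[0,W]$ and $G=b$ elsewhere, where $b$ is a large constant. Put $g(y)=e^{-\theta y}G(y)$.

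The function $G$ is $2$-Lipschitz and at least $b$. For large $b$, this gives (a) and
$$\mathbb EG(y+X')\le G(y)+2\,\mathbb E|X'|\le\tfrac65G(y).$$
The upper bound in (b) follows from (8). The lower bound holds because $g$ is decreasing and $\mathbb P(\zeta\le0)>0$.

On $[0,W]$ we have $\beta^{-1}\sin\beta y\ge\frac2\pi\min\{y,W-y\}$. So the $4$-Lipschitz function $G-H_-$ vanishes on $[A_2,W-A_2]$, for a constant $A_2$ independent of $A$. Hence $(G-H_-)(y)\le Cw(y)^2$ on $\mathbb R$, and (9) gives, for $y\in I$,
$$\mathbb EG(y+X')\le\vartheta H_-(y)-cw(y)+Cw(y)^2 .$$
For large $A$, $w$ is small on $I$ and the right side is at most $\vartheta G(y)$. Since $e^{\theta\varepsilon}\vartheta\le e^\mu$, (c) follows from (8). ∎

By (a), $e^{-2\theta y}\le g(y)\le e^{-\theta y/2}$ for $y\ge0$.

### B. Proof of Theorem 1

Define
$$\psi(z)=\ln(1+e^z),\qquad\Delta(z)=\psi(z)-z=\ln(1+e^{-z}),$$
$$\kappa(y)=\mathbb P(\ln Q_1>y)^{M-1}=\mathbb P(\ln R>y)^{(M-1)/M}.$$
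Along the optimal ray, put $y_k=\ln R_{x_k^*}\ge0$ and $\Delta_k=\Delta(\xi_{x^*_{k+1}}+y_{k+1})$. By (2),
$$S_n^*:=\ln\sigma(x_n^*)=y_0-y_n-\sum_{k<n}\Delta_k. \tag{10}$$

For real $\tau$, define the positive operator
$$\mathcal L_\tau g(y)=M\,\mathbb E\Big[\kappa(\psi(y+\xi))\,e^{\tau\Delta(y+\xi)}\,g(\psi(y+\xi))\Big].$$
We claim that, for nonnegative functions $g$ and $\varphi$,
$$\mathbb E\Big[g(y_0)\,e^{\tau\sum_{k<n}\Delta_k}\,\varphi(y_n)\Big]=\mathbb E\big[\varphi(\ln R)\,\mathcal L_\tau^ng(\ln R)\big]. \tag{11}$$
To see this, fix a path $v_0=\varnothing,\dots,v_n$. Set $\tilde y_n=\ln R_{v_n}$ and $\tilde y_k=\psi(\xi_{v_{k+1}}+\tilde y_{k+1})$. Up to a null set, the path begins the optimal ray exactly when, for each $k<n$, all $M-1$ siblings $v$ of $v_{k+1}$ satisfy $\ln(1+e^{\xi_v}R_v)>\tilde y_k$. In that case $\tilde y_k=y_k$. Given $R_{v_n}$ and the gains on the path, this event has probability $\prod_{k<n}\kappa(\tilde y_k)$. Summing over the $M^n$ paths gives (11). In particular,
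$$\mathbb Eg(\ln R)=\mathbb E\mathcal L_0g(\ln R). \tag{12}$$

*Step 1: $h_0\ge h-C$.* Take $g$ from Lemma 3 for an interval $I=[i_1,i_2]$ with $i_2\ge h_0$. For $y\ge h_0$ we have $\kappa(y)\le2^{-1/2}$, and $\frac54\,2^{-1/2}\le e^\mu$ for small $\varepsilon$. So (b) and (c) give
$$\kappa(y)\hat g(y)\le e^\mu g(y)\qquad\text{for }y\ge i_1. \tag{13}$$
By (a), $e^{\tau\Delta(z)}g(\psi(z))\le g(z)$ for $\tau\le\theta/2$. As $\psi>0$, we obtain
$$\mathcal L_\tau\hat g\le e^\mu\hat g\qquad\text{if }i_1=0\text{ and }\tau\le\theta/2. \tag{14}$$
If $h_0\le h-A-1$, we may take $I=[0,h-A-1]$. Then $\mu<0$, and (14) with $\tau=0$ contradicts (12) for $\hat g$.

*Step 2: $h_0\le h+C$.* Let $W=h+1$. Then $e^{\theta\varepsilon}\vartheta>1$ for small $\varepsilon$, because $\varepsilon^2=o(\varepsilon/h)$.

On $[-W/2,0]$ we have $H_+(y)\le C_1+2-|y|/3$. So $H_+\le0$ on $[-W/2,-A_1]$ and, by symmetry, on $[W+A_1,3W/2]$. Let $G=(H_+)^+$ on $I_0=[-A_1,W+A_1]$ and $G=0$ elsewhere. Then $G$ is $2$-Lipschitz, positive on $[0,W]$, and at least $H_+$ on $[-W/2,3W/2]$. Jumps from $I_0$ out of this last interval contribute at most $e^{-cW}\le\beta^2$ to $\mathbb EH_+(y+X')$. So (9) gives
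$$\mathbb EG(y+X')\ge\vartheta H_+(y)+cw(y),\qquad y\in I_0. \tag{15}$$

Suppose that $h_0\ge W+2A_3$, where $A_3>A_1$ is a constant chosen below. For $z\in I_0$, write $\Delta=\Delta(z+A_3)$ and $\kappa=\kappa(z+A_3+\Delta)$. Then $\Delta\le e^{-A_3-z}\le1$, and Lemma 1 gives
$$1-\kappa\le\Phi(z+A_3+1)\le Ce^{-\nu(A_3+W-z)}.$$
Since $G(z)\le2\min\{z+A_1,W+A_1-z\}$ and $\nu_0<\nu\le1$,
$$\kappa e^{-\theta\Delta}G(z+\Delta)\ \ge\ G(z)-(1-\kappa+\theta\Delta)G(z)-2\Delta\ \ge\ G(z)-Ce^{-\nu A_3}w(z).$$
The inequality between the outer terms also holds for $z\notin I_0$, where $G(z)=0$.

We have $\mathbb Ew(y+X')\le Cw(y)$. So, for large $A_3$, the expectation of the last error term is absorbed by $cw(y)$ in (15). With the change of measure in (8), the function $g(y)=e^{-\theta y}G(y-A_3)$ therefore satisfies $\mathcal L_0g\ge e^{\theta\varepsilon}\vartheta g$ wherever $g>0$, and trivially elsewhere. By (12), $\mathbb Eg(\ln R)=0$. Thus the support of $\ln R$ misses $(A_3,A_3+W)$.

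This is impossible for small $\varepsilon$. The support contains $0$, since $\zeta$ is unbounded below. By (4), the support of $\zeta$ contains some $\zeta_0>0$. Since $R$ and $Q_1$ have the same support, the support of $\ln R$ is preserved by $y\mapsto\psi(y+\zeta_0-\varepsilon)$. The iterates of $0$ under this map tend to infinity with steps at most $\zeta_0+1<W$.

Steps 1 and 2 give $|h_0-h|\le C_2$ for a constant $C_2$. Item (i) now follows from Lemma 1.

*Step 3: the decay rate.* Put $N=\varepsilon^{3/2}n$, and note that $\varepsilon/h$ is a constant multiple of $\varepsilon^{3/2}$.

First take $I=[0,h+C_2]$, so that $\mu\le C\varepsilon^{3/2}$. Apply (11) to $\hat g$, with $\tau=\theta/2$ and $\varphi(y)=e^{\theta y/2}$. On $[0,\infty)$ we have $\varphi\hat g\le\frac54$ and $\hat g(y)\ge ce^{-2\theta y}$. So (10) and (14) give
$$\mathbb E\big[e^{-2\theta y_0}\,e^{(\theta/2)(y_0-S_n^*)}\big]\le Ce^{CN}. \tag{16}$$

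Next take $I=[i_1,h+C_2]$ with $i_1=C_2+A+1$. Then $|I|+A=h-1$, so $\mu\le-c_1\varepsilon^{3/2}$ for a constant $c_1>0$. Choose a constant $\tau>0$ with $e^{-\tau\Delta(i_1)}\le2^{-1/2}$. Then, for every $z$,
$$\kappa(\psi(z))\,e^{-\tau\Delta(z)}\,\hat g(\psi(z))\le e^\mu g(\psi(z))\le e^\mu g(z).$$
When $\psi(z)\ge i_1$, this follows from (13). Otherwise $\Delta(z)\ge\Delta(i_1)$, and it follows from (b). Thus $\mathcal L_{-\tau}\hat g\le e^\mu\hat g$. By (10), and (11) with $\varphi=1$,
$$\mathbb E\big[e^{-2\theta y_0}\,e^{\tau(S_n^*-y_0)}\big]\le Ce^{-c_1N}. \tag{17}$$

Since $n\ge h^5$, we have $N\ge ch^2$. By item (i), the event $(2\theta+\tau)y_0\le c_1N/3$ fails with probability at most $Ce^{-cN}$. Apply Markov's inequality to (16) and (17) on this event. It gives $-CN\le S_n^*\le-c_1N/(3\tau)$, except with probability $Ce^{-cN}$. ∎

### C. Finite sublevel trees

For a given $t$, the *slack* of $v$ is $Y_v=(t-J(v))/\sigma_v$. It satisfies
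$$Y_\varnothing=t,\qquad Y_{vu}=(Y_v-1)e^{-\xi_{vu}}.$$
A node lies in $\mathcal T_t$ exactly when $Y_v\ge0$. Its children do exactly when $Y_v\ge1$, in which case we call it *internal*.

Let $a>1$, $p\in(0,1]$ and $m\ge1$. Call $(a,p,m)$ *fertile* if, for $t=a$, with probability at least $p$ there are at least $4/p$ nodes of depth $m$ with slack at least $a$.

**Lemma 4.** If $(a,p,m)$ is fertile, then for all $t$ and $n$,
$$\mathbb P\big(|\mathcal T_t|<\infty,\ \#\{v:Y_v\ge a\}\ge n\big)\le me^{-pn/(4m)}.$$

*Proof.* Fix $j\in\{0,\dots,m-1\}$, and let $N_i$ count the nodes of depth $j+im$ with slack at least $a$. The slack of a descendant increases with that of its ancestor. So, given the gains down to depth $j+im$, the expectation of $e^{-pN_{i+1}/2}$ is at most
$$\big(1-p(1-e^{-2})\big)^{N_i}\le e^{-3pN_i/4}.$$
Hence $\exp\big(-\frac p2N_i+\frac p4\sum_{l<i}N_l\big)$ is a supermartingale with initial value at most $1$. If $\mathcal T_t$ is finite, $N_i$ is eventually zero. Fatou's lemma gives
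$$\mathbb E\Big[\exp\Big(\tfrac p4\sum_lN_l\Big);\ |\mathcal T_t|<\infty\Big]\le1.$$
On the event in the statement, $\sum_lN_l\ge n/m$ for some $j$. Markov's inequality and a union bound finish the proof. ∎

Let $D$ bound the density of $\zeta$. Fix $a_0>1$ so close to $1$ that, for every $i\ge1$, a binomial variable with parameters $Mi$ and $D\ln a_0$ reaches $i/4$ with probability at most $e^{-i}$. This is possible by Chernoff's bound.

**Lemma 5.** For every $\varepsilon>0$, some triple $(a_0,p,m)$ is fertile. Moreover, there is a constant $C_3$ such that, for each $\delta\in(0,1/2)$ and small $\varepsilon$, the triples
$$\big(a_0,\ e^{-(1+2\delta)\theta h},\ m\big)\qquad\text{and}\qquad\big(e^{(1-\delta)h},\ e^{-C_3\delta h},\ m'\big)$$
are fertile for some $m,m'\le h^6$.

*Proof.* Let $a\ge a_0$ and $y\ge0$. Let $P_y$ be the probability that some ray satisfies $S_v\le y-\delta\varepsilon|v|$ throughout. Starting from slack $a$, we proceed in three stages, which use disjoint generations.

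First, choose $c_0$ with $(Y-1)e^{c_0}\ge2Y$ for all $Y\ge a_0$, and let $p_0=\mathbb P(\zeta\le-c_0)>0$. Let $j_0\ge0$ be least such that $2^{j_0}a\ge2e^y/(1-e^{-\delta\varepsilon})$. A fixed path of length $j_0$ reaches this slack with probability at least $p_0^{j_0}$.

Second, a ray as in the definition of $P_y$, started at the end of that path, consumes at most half of this slack. So, with probability at least $P_y$, some node $k$ generations further down has slack at least $e^{\delta\varepsilon k}$.

Third, take the first such node. By (6), with probability at least $1/2$, all its $M^j$ descendants $j$ generations further down have slack at least $a$, provided that
$$e^{\delta\varepsilon k-C_0j}-j\ge a. \tag{18}$$
Thus $(a,p,j_0+k+j)$ is fertile if $0<p\le p_0^{j_0}P_y/2$, $j=\lceil\log_M(4/p)\rceil$, and (18) holds.

For $a=a_0$, take $y=0$, so that $P_0=\rho((1-\delta)\varepsilon)>0$. A large $k$ proves the first claim. For small $\varepsilon$ we have $j_0=O(\ln h)$. Since $(1-\delta)^{-1/2}<1+\delta$, (5) allows $p=e^{-(1+2\delta)\theta h}$.

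For $a=e^{(1-\delta)h}$, take $y=(1+\delta)h$. Then $j_0\le3\delta h$ for small $\varepsilon$. Apply the bound $h_0\le h+C_2$ to the system with $\varepsilon$ replaced by $(1-\delta)\varepsilon$. Every stage cost on its optimal ray is at most its optimal cost, so $P_y\ge1/2$. This allows $p=e^{-C_3\delta h}$.

In both cases $j=O(h)$, and $k=\lceil h^5\rceil$ satisfies (18) for small $\varepsilon$. ∎

**Lemma 6.** (i) For every $\varepsilon>0$ there is $\Gamma\ge1$ such that, for all $t$, $n$ and $z>0$,
$$\mathbb P(n\le|\mathcal T_t|<\infty)\le\Gamma e^{-n/\Gamma},\qquad\mathbb P(R>z)\le\Gamma z^{-\nu}.$$
One can take $\Gamma\le B_*^{1+o(1)}$ as $\varepsilon\to0$.

(ii) For each $\delta>0$, small $\varepsilon$, all $t$ and all integers $n\ge e^{\delta h}$,
$$\mathbb P(\mathcal T_t\text{ is finite with height at least }n)\le\exp(-n^{1/4}).$$

*Proof.* (i) If there are $N$ internal nodes, then $|\mathcal T_t|=1+MN$. Reveal the children of internal nodes one at a time, in breadth-first order. Each has slack in $[1,a_0)$ with conditional probability at most $D\ln a_0$. Except with probability $e^{-i}$, fewer than $i/4$ of the first $Mi$ children do. If this holds and $N=i\ge4$, at least $i-1-i/4\ge i/2$ nodes have slack at least $a_0$.

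For a fertile triple $(a_0,p,m)$ and $i\ge4$, Lemma 4 now gives
$$\mathbb P(i\le N<\infty)\le2e^{-i}+me^{-pi/(8m)}.$$
So the first bound holds with $\Gamma=16Mm/p$, being trivial for $n<8M$. By Lemma 1, the second holds once $\Gamma\ge Ce^{\nu h_0}$. The estimate of $\Gamma$ follows from Lemma 5, $h_0\le h+C_2$ and $\nu\le\theta$.

(ii) Choose $\delta_1\in(0,1/2)$ with $C_3\delta_1\le\delta/8$. Lemma 5 gives a fertile triple with $a=e^{(1-\delta_1)h}$, $p\ge n^{-1/8}$ and $m\le h^6$. Call a node *rich* if its slack is at least $a$. By Lemma 4, the probability that $\mathcal T_t$ is finite and has at least $\sqrt n/2$ rich nodes is at most $h^6\exp(-n^{3/8}/(8h^6))$.

Suppose that there are fewer rich nodes and that the height is at least $n$. A path of $n$ internal nodes then contains a run of at least $\sqrt n$ consecutive nodes with slack in $[1,a)$. The run can be taken to start at the root or at a child of a rich node. We have $S_v=\ln(t-J(v))-\ln Y_v$, and $J$ increases along the path. So, within the run, $S$ never exceeds its running minimum by more than $\ln a$.

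We bound the probability that a path of length $j$ with this property starts at the root. Take $g$ from Lemma 3 with $I=[0,\ln a]$. Then $\mu\le-\delta_1\theta\varepsilon$ for small $\varepsilon$. The excess of $S$ over its running minimum evolves by $y\mapsto(y+\xi)^+$, and $g((y+\xi)^+)\le g(y+\xi)$. By (c), the expected sum of $g(y)$ over the endpoints of such paths is at most $e^{\mu j}$. Since $g\ge e^{-2\theta h}$ on $I$, the probability is at most $e^{2\theta h+\mu j}$.

The event that a given node is the $i$-th rich node in breadth-first order does not depend on the gains below that node. A union bound over the possible starting nodes therefore bounds the probability in (ii) by
$$h^6\exp\big(-n^{3/8}/(8h^6)\big)+(1+M\sqrt n)\exp\big(2\theta h-\delta_1\theta\varepsilon(\sqrt n-1)\big).$$
For small $\varepsilon$ and all $n\ge e^{\delta h}$, this is at most $\exp(-n^{1/4})$. ∎

Let $q_B$ be the probability that the input chosen by OPmin at $x_0$ is not the optimal one.

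**Proposition 1.** Let $\Gamma$ be as in Lemma 6, and let $\Gamma_1=C(1+\varepsilon)\Gamma$ with $C$ large enough. Then, for all $n,B\ge1$,
$$\mathbb P\big(R-b_n>e^{-n/(3\Gamma)}\big)\le2\Gamma e^{-\nu n/(3\Gamma)}, \tag{19}$$
$$\mathbb P\big(d(x_0)<B/\Gamma_1\big)\le\Gamma_1e^{-B/\Gamma_1}, \tag{20}$$
$$q_B\le\Gamma_1e^{-B/\Gamma_1}+M\sup_t\mathbb P\big(\mathcal T_t\text{ is finite with height at least }B/\Gamma_1\big). \tag{21}$$

*Proof.* Let $z=e^{n/(3\Gamma)}$. By (3) and Lemma 6(i),
$$\mathbb E[R-b_n;\ R\le z]\le\int_0^z\mathbb P(b_n\le t<R)\,dt\le z\Gamma e^{-n/\Gamma}.$$
Markov's inequality and $\mathbb P(R>z)\le\Gamma z^{-\nu}$ give (19).

Inequality (20) is trivial for $B\le\Gamma_1$. Otherwise, let $j=\lfloor B/(4(C_0+\varepsilon)\Gamma)\rfloor$. For large $C$ we have $j\ge B/\Gamma_1+1$. If $d(x_0)<B/\Gamma_1$, then $x_j^*$ is not expanded, and so
$$R-b_B\ge R-J(x_j^*)\ge\sigma(x_j^*).$$
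By (6), $\sigma(x_j^*)\ge e^{-(C_0+\varepsilon)j}>e^{-B/(3\Gamma)}$, except with probability $e^{-3j}$. Together with (19), this gives (20).

Suppose that OPmin chooses a non-optimal input $u$. Then $R=\min_{u'\ne u}Q_{u'}<Q_u$. Put
$$t_u=e^{-\xi_u}\Big(\min_{u'\ne u}Q_{u'}-1\Big),$$
which is independent of $\omega_u$. Since $t_u<R_u$, the tree $\mathcal T_{t_u}$ built from $\omega_u$ is finite. The selected node costs at most $R$, so this tree has height at least $d(x_0)$. Conditioning on $t_u$ and summing over $u$ gives (21). ∎

### D. The closed loop

A planner chooses its path, so the environments $\omega_{x_k}$ are biased. The next lemma bounds the bias in terms of the budget. It builds on the observation, used in [12], that nothing is known about the subtree of a node about to be expanded. Let $\mathcal G_m$ be the $\sigma$-field generated by the $\zeta_v$ with $1\le|v|\le m$.

**Lemma 7.** Consider any planner with budget $B$, and a function $F(\omega)\ge0$. Then
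$$\mathbb E\sum_{j<k}F(\omega_{x_j})\le k(B+1)\,\mathbb EF. \tag{22}$$
If $F$ is $\mathcal G_m$-measurable and square integrable, then for $a>0$ and integers $K\ge1$,
$$\mathbb P\Big(\exists k\ge K:\ \sum_{j<k}F(\omega_{x_j})>2k(B+1)(\mathbb EF+a)\Big)\le\frac{2m\|F\|_2^2}{a^2K}. \tag{23}$$
Finally, $\zeta_{x_k}=o(k)$ a.s.

*Proof.* List the distinct expanded nodes $v_1,v_2,\dots$ in order of first expansion. The states $x_0,\dots,x_{k-1}$ are among the first $k(B+1)$ of them. No gain below $v_i$ is revealed before $v_i$ is expanded. So $\omega_{v_i}$ has the law of $\omega$, which gives (22). The Borel–Cantelli lemma gives $\max_u|\zeta_{v_iu}|=o(i)$ a.s., and hence the last claim.

Write $F-\mathbb EF=\sum_{l=1}^mF_l$, where $F_l=\mathbb E[F|\mathcal G_l]-\mathbb E[F|\mathcal G_{l-1}]$. Let $i<j$, and consider the event $\{v_i=v,\ v_j=v'\}$. It is empty unless $v'$ is neither $v$ nor an ancestor of $v$. In that case, neither the event nor $F_l(\omega_v)$ depends on the gains exactly $l$ generations below $v'$. Integrating $F_l(\omega_{v'})$ over those gains gives zero. So, for each $l$, the variables $F_l(\omega_{v_i})$ are orthogonal, and
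$$\Big\|\sum_{i\le n}\big(F(\omega_{v_i})-\mathbb EF\big)\Big\|_2\le\sqrt n\sum_{l=1}^m\|F_l\|_2\le\sqrt{nm}\,\|F\|_2 .$$
Apply Chebyshev's inequality at $n=(B+1)K2^i$ for all $i\ge0$, and sum. For each $k\ge K$ there is $i$ with $k\le K2^i<2k$. Since $F\ge0$, (23) follows. ∎

**Lemma 8.** Let $B$ exceed a constant independent of $\varepsilon$. Let $\lambda\in[1/B,1]$, and let $q\in(0,B^{-20}]$ satisfy $q_B\le q$. The following hold for OPmin.

(i) If $\mathbb P(S_B^*>-3\lambda B)\le q$, then $\overline\Lambda\le-2\lambda$ a.s. Moreover, with probability at least $1-CB^2\sqrt q$,
$$V^{\rm run}-V_\infty\le2B\exp\big(-q^{-1/2}/B\big).$$

(ii) If $\varepsilon\le1$ and $\mathbb P(S_B^*<-\lambda B)\le q$, then $\underline\Lambda\ge-2\lambda$ a.s.

*Proof.* Write $S_k=\ln\sigma(x_k)$. By (22), the first $K$ inputs are all optimal, except with probability $K(B+1)q$.

(i) Let $F=(S_B+3\lambda B)^+$, which is $\mathcal G_{2B}$-measurable. Then $\mathbb P(F>0)\le3B^2q$, and $\|F\|_4\le CB$ by (6). So, for large $B$,
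$$\|F\|_2\le CB(B^2q)^{1/4}\le a:=\frac{\lambda}{4(B+1)}.$$
OPmin applies the same rule at every node, so $S_{j+B}-S_j\le-3\lambda B+F(\omega_{x_j})$ for all $j$. Summing over consecutive blocks of length $B$ that end at time $k$ gives
$$S_k\le\bar Z_B+3B-3\lambda k+\sum_{j<k}F(\omega_{x_j}).$$
By (23), except with probability $4B/K$, the last sum is at most $\lambda k$ for all $k\ge K$. Letting $K\to\infty$ gives $\overline\Lambda\le-2\lambda$ a.s.

Now take $K=\lceil q^{-1/2}\rceil$. By Markov's inequality, $\bar Z_B+3B\le\lambda K$ except with probability $CB^2/K$. So, with probability at least $1-CB^2\sqrt q$, the first $K$ inputs are optimal and $S_k\le-\lambda k$ for all $k\ge K$. On this event,
$$V^{\rm run}\le V_\infty+\sum_{k\ge K}e^{-\lambda k}\le V_\infty+2Be^{-K/B}.$$

(ii) Use $F=(-S_B-\lambda B)^+$, which satisfies the same norm bounds. Now $S_k\ge-\bar Z_B-B-\lambda k-\sum_{j<k}F(\omega_{x_j})$, and (23) gives the claim. ∎

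### E. Proof of Theorem 2

In this proof, constants may depend on $\varepsilon$. The bound on $d(x_0)$ is (20). When it holds, $V_{d(x_0)}\ge b_n$ for $n=\lceil B/\Gamma_1\rceil$, so (19) bounds $V_\infty-V_{d(x_0)}$.

The height of a tree is at most its size. Hence (21) and Lemma 6(i) give $q_B\le Ce^{-cB}$. Also $\sigma(x_B^*)\le R-J(x_B^*)\le R-b_B$. By (19), $\mathbb P(S_B^*>-B/(3\Gamma))\le Ce^{-cB}$.

For large $B$, Lemma 8(i) therefore applies with $\lambda=1/(9\Gamma)$ and $q=e^{-cB}$. Decreasing $c$ and increasing $B_0$ gives the remaining claims. ∎

### F. Proof of Theorem 3

(i) We follow the idea of [12]. Let $\alpha=(1+2\delta)\varepsilon$. Let $E_n$ be the event that some path from the root to depth $n$ satisfies $Z_v\le\alpha|v|$ throughout. By König's lemma, $\mathbb P(E_n)\downarrow\rho(\alpha)$. Fix $n\ge1$ with $\mathbb P(E_n)\le2\rho(\alpha)$, and put
$$F=\big(\alpha-\min_u\zeta_u\big)^+\,\mathbf 1_{E_n}.$$
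All moments of $\zeta$ are finite, so Hölder's inequality gives $\mathbb EF\le\rho(\alpha)^{1-o(1)}$ as $\varepsilon\to0$. Since $(1+2\delta)^{-1/2}>1-\delta$, (5) yields $2(B+1)\mathbb EF\le\delta\varepsilon$ for small $\varepsilon$.

Define an increasing sequence of times, starting from $0$, as follows.

- If $\omega_{x_k}\notin E_n$, there is $j\in\{1,\dots,n\}$ with $Z_{x_{k+j}}-Z_{x_k}>\alpha j$. The next time is $k+j$.
- If $\omega_{x_k}\in E_n$, then $Z_{x_{k+1}}-Z_{x_k}\ge\alpha-F(\omega_{x_k})$. The next time is $k+1$.

At all these times, $Z_{x_k}\ge\alpha k-\sum_{j<k}F(\omega_{x_j})$. The gaps are at most $n$, and $\zeta_{x_k}=o(k)$ by Lemma 7. Letting $K\to\infty$ and then $a\to0$ in (23), we obtain a.s.
$$\underline\Lambda\ge\alpha-2(B+1)\mathbb EF-\varepsilon\ge\delta\varepsilon.$$

(ii) For small $\varepsilon$, Lemma 6(i) gives $\Gamma_1\le B_*^{1+\delta/2}$. Hence $B/\Gamma_1\ge B^{\delta/4}\ge e^{\delta\theta h/4}$. By (21) and Lemma 6(ii),
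$$q_B\le B\exp(-B^{\delta/4})+M\exp(-B^{\delta/16})\le q:=\exp(-B^{\delta/17}).$$
For small $\varepsilon$ we also have $B\ge h^5$, $\varepsilon^{3/2}B\ge\sqrt B$ and $q\le B^{-20}$. By Theorem 1(ii), with probability at least $1-q$,
$$-C\varepsilon^{3/2}B\le S_B^*\le-c\varepsilon^{3/2}B.$$
Apply Lemma 8(i) with $\lambda=c\varepsilon^{3/2}/3$, and Lemma 8(ii) with $\lambda=C\varepsilon^{3/2}$. This bounds $\overline\Lambda$ and $\underline\Lambda$ with constants independent of $\delta$. Finally, for small $\varepsilon$,
$$CB^2\sqrt q\le\exp(-B^{\delta/20}),\qquad2B\exp(-q^{-1/2}/B)\le\exp\big(-\exp(B^{\delta/20})\big),$$
which gives the bound on the running cost. ∎

## References

[1] D. Aldous. Greedy search on the binary tree with random edge-weights. *Combinatorics, Probability and Computing*, 1(4):281–293, 1992.

[2] J. Bérard and J.-B. Gouéré. Survival probability of the branching random walk killed below a linear boundary. *Electronic Journal of Probability*, 16:396–418, 2011.

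[3] J. Berestycki, N. Berestycki, and J. Schweinsberg. Survival of near-critical branching Brownian motion. *Journal of Statistical Physics*, 143:833–854, 2011.

[4] É. Brunet and B. Derrida. Shift in the velocity of a front due to a cutoff. *Physical Review E*, 56(3):2597–2604, 1997.

[5] N. Gantert, Y. Hu, and Z. Shi. Asymptotics for the survival probability in a killed branching random walk. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 47(1):111–129, 2011. arXiv:0811.0262.

[6] M. Granzotto, R. Postoyan, L. Buşoniu, D. Nešić, and J. Daafouz. Optimistic planning for the near-optimal control of nonlinear switched discrete-time systems with stability guarantees. In *IEEE Conference on Decision and Control*, 2019. arXiv:1908.01404.

[7] M. Granzotto, R. Postoyan, L. Buşoniu, D. Nešić, and J. Daafouz. Stable near-optimal control of nonlinear switched discrete-time systems: an optimistic planning-based approach. *IEEE Transactions on Automatic Control*, 67(5):2298–2313, 2022.

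[8] M. Granzotto, R. Postoyan, D. Nešić, J. Daafouz, and L. Buşoniu. An optimistic planning algorithm for switched discrete-time LQR. arXiv:2508.19054, 2025.

[9] J.-F. Hren and R. Munos. Optimistic planning of deterministic systems. In *European Workshop on Reinforcement Learning*, pages 151–164, 2008.

[10] R. M. Karp and J. Pearl. Searching for an optimal path in a tree with random costs. *Artificial Intelligence*, 21:99–116, 1983.

[11] J. Köhler, M. N. Zeilinger, and L. Grüne. Stability and performance analysis of NMPC: detectable stage costs and general terminal costs. *IEEE Transactions on Automatic Control*, 68(10), 2023. arXiv:2110.11021.

[12] R. Pemantle. Search cost for a nearly optimal path in a binary tree. *Annals of Applied Probability*, 19(4):1273–1291, 2009.
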